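\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times,fullpage}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}

\title{A Lossless Algorithm for Sparse PCA with Relaxed Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fountoulakis, Kundu, Kontopoulou, and Drineas showed that a global optimum of the $\ell_1$ relaxation of $k$-sparse PCA can be rounded to a vector with $200k/\epsilon^2$ expected non-zero entries and additive error $\epsilon$. The relaxation is NP-hard, and the sparsity bound diverges as $\epsilon\to0$. For matrices with nonnegative entries we remove both the relaxation and the error: a deterministic polynomial-time algorithm finds at most $128k^3$ coordinates that carry at least the optimal $k$-sparse variance. For every positive semidefinite matrix we obtain relative error $\epsilon$ in polynomial time with sparsity $(k/\epsilon)^{O(\log k/\sqrt\epsilon)}$, improving the bound $k^{O(\log k/\epsilon)}$ of Iakovidis and Pensia. This drops to $k^{O(1/\sqrt\epsilon)}$ when the spectral norm of the negative entries is at most a constant times the optimum. Finally, we show that the correct sparsity for rounding the $\ell_1$ optimum is $\Theta(k/\epsilon)$.
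\end{abstract}

\paragraph{Keywords.} Sparse PCA, bicriteria approximation, rounding, nonnegative matrices.

\section{Introduction}

Let $X\in\R^{m\times n}$ record $n$ features of $m$ objects, and let $A=X^TX$. The leading principal component is the top eigenvector of this positive semidefinite (PSD) matrix, and it usually involves every feature. Sparse PCA asks for the direction of largest variance that uses only $k$ features:
\begin{equation}\label{eq:spca}
Z_k=\max\{x^TAx:\ \|x\|_2=1,\ \|x\|_0\le k\},
\end{equation}
where $\|x\|_0$ counts the non-zero entries of $x$. For $U\subseteq[n]$, write $A_U$ for the principal submatrix on $U$ and $\lambda(U)$ for its largest eigenvalue. Then $Z_k=\max_{|U|\le k}\lambda(U)$. The problem contains the clique problem, so it is NP-hard even when $A$ has nonnegative entries~\cite{Mag15}.

One may instead compete with $Z_k$ using more than $k$ features. Fountoulakis, Kundu, Kontopoulou, and Drineas~\cite{FKKD15} do so through the relaxation
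\begin{equation}\label{eq:l1}
\tilde Z_k=\max\{x^TAx:\ \|x\|_2\le1,\ \|x\|_1\le\sqrt k\}\ \ge\ Z_k .
\end{equation}
Their main theorem assumes that the rows of $A$ have norm at most one and that a global optimum of eqn.~\eqref{eq:l1} is given. It produces a random vector $\hat x$ with $\mathbb E\|\hat x\|_0\le200k/\epsilon^2$, for which each of the bounds
\begin{equation}\label{eq:fkkd}
\|\hat x\|_2\le1+0.15\epsilon,\qquad \hat x^TA\hat x\ge Z_k-\epsilon
\end{equation}
holds with probability at least $3/4$. Since eqn.~\eqref{eq:l1} is itself NP-hard~\cite{DMMW17}, this does not give a polynomial-time algorithm. We ask whether the relaxation can be avoided, and whether the sparsity has to depend on $\epsilon$ at all.

\vspace{0.05in}\noindent\textbf{Related work.}
Dey, Mazumder, Molinaro, and Wang~\cite{DMMW17} used the rounding of~\cite{FKKD15} to show that $\tilde Z_k=O(Z_k)$; see also~\cite{DMW18}. The bound $\tilde Z_k\le2Z_k$ follows from a norm comparison of Argyriou, Foygel, and Srebro~\cite{AFS12}. With at most $k$ non-zeros, Chan, Papailiopoulos, and Rubinstein~\cite{CPR15} achieve the ratio $\max\{k^{-1/2},n^{-1/3}\}$ in polynomial time, and they show that some constant ratio below one is NP-hard. Other guarantees depend on the decay of the spectrum~\cite{PDK13}, have additive error proportional to the trace~\cite{CDWZ20}, or assume a sparse leading eigenvector~\cite{KSTZ26}.

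The closest algorithmic result is due to Iakovidis and Pensia~\cite[Remark~1.7]{IP26}. They search balls of radius $L$ in the graph of large entries of $A$, and find a $k^{O(L)}$-sparse unit vector of value at least $k^{-1/(2L)}Z_k$ for every PSD matrix. Relative error $\epsilon$ therefore costs sparsity $k^{O(\log k/\epsilon)}$. This is the best dimension-free bound that we know of for efficient algorithms on general inputs. For graphs, local algorithms based on random walks or truncated power iterations find small dense sets or small sparse cuts with a relaxed size constraint~\cite{ST13,And10,OT12,KL12}. All of these results lose in the objective.

\vspace{0.05in}\noindent\textbf{Our algorithm.}
Suppose that $A$ has nonnegative entries. Fix a target value $\mu>0$ and put $B=\mu I-A$. We call $U$ \emph{definite} if $B_U$ is positive definite or $U$ is empty. Otherwise $\lambda(U)\ge\mu$, and we call $U$ a \emph{witness}. If $v\in U$ and $U\setminus v$ is definite, the \emph{energy} of $U$ at $v$ is
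\begin{equation}\label{eq:energy}
E_v(U)=\min\{y^TBy:\ y_v=1,\ \supp y\subseteq U\},
\end{equation}
and $h_v^U$ denotes the unique minimizer. Such a set $U$ is a witness exactly when $E_v(U)\le0$.

A natural way to drive the energy to zero is greedy forward selection, as in sparse regression~\cite{Nat95}. The difficulty is that a group of coordinates may lower the energy by an arbitrarily larger amount than any one of them does. We therefore keep a group $T(u)$ for each coordinate $u$ and add whole groups (Algorithm~\ref{alg:search}). The sets grown in one round supply the groups for the next.

To stop the sizes from multiplying, we cut each grown set back to fewer than $2k$ coordinates (Algorithm~\ref{alg:prune}). This step solves an $\ell_1$ relaxation and rounds it. In contrast to eqn.~\eqref{eq:l1}, the relaxation is convex, because it is posed on a definite set. Its weights are chosen so that rounding increases the energy by only a constant \emph{factor}, however small the energy is.

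\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{symmetric $A$ with nonnegative entries, integer $k$, target $\mu>0$.}
\KwOut{a witness, or the report that $Z_k<\mu$.}
If some singleton is a witness, return it. Otherwise set $T(v)=\{v\}$ for all $v\in[n]$.\;
\For{$j=2,\dots,k$}{
\For{$v\in[n]$}{
$U_0=\{v\}$\;
\For{$t=0,\dots,R-1$, where $R=64k^2$,}{
If $U_t\cup T(u)$ is a witness for some $u\in[n]$, return it.\;
Otherwise let $U_{t+1}$ be a set $U_t\cup T(u)$, $u\in[n]$, of least energy at $v$.\;
}
Let $T'(v)$ be the output of Algorithm~\ref{alg:prune} on $(U_R,v)$.\;
}
Replace $T(v)$ by $T'(v)$ for all $v\in[n]$.\;
}
Report that $Z_k<\mu$.\;
\caption{Searching for a witness}\label{alg:search}
\end{algorithm}

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{a definite set $U$ and $v\in U$.}
\KwOut{a set $T$ with $v\in T\subseteq U$ and $|T|<2k$.}
Put $h=h_v^U$ and $V=\supp h$.\;
Minimize $y^TBy$ subject to $\supp y\subseteq V$, $y\ge0$, $y_v=1$, and $\sum_{u\in V}y_u/h_u\le k$.\;
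Return $T=\{u\in V:\ y_u>h_u/2\}$.\;
\caption{Pruning by a weighted $\ell_1$ relaxation}\label{alg:prune}
\end{algorithm}

\vspace{0.05in}\noindent\textbf{Our results: theory.}
Running times refer to rational inputs. Our main result has no error term.

\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time algorithm that, given a symmetric matrix $A$ with nonnegative entries and an integer $k\in[n]$, finds a set $U\subseteq[n]$ such that a unit top eigenvector $\hat x$ of $A_U$, padded with zeros, has the following properties:
\begin{enumerate}
\item $\|\hat x\|_0\le|U|\le128k^3$.
\item It captures at least the optimal $k$-sparse variance:
\begin{equation}\label{eq:main}
\hat x^TA\hat x\ \ge\ Z_k .
\end{equation}
\end{enumerate}
\end{theorem}

In words, a support whose size depends on $k$ alone suffices to lose nothing. No bound on the row norms, no spectral gap, and no solution of eqn.~\eqref{eq:l1} is needed, and the degree of the running time does not depend on $k$. The theorem covers $X^TX$ for any nonnegative (uncentered) data matrix, such as a document-by-term matrix. It also covers weighted graphs, and matrices that become nonnegative after flipping the signs of some features.

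The next theorem allows arbitrary signs. Let $A^-$ be the matrix with entries $\max\{-A_{ij},0\}$.

\begin{theorem}\label{thm:signed}
Let $A\ne0$ be PSD, $2\le k\le n$, and $\epsilon\in(0,1]$. Put
\[
\nu=\|A^-\|_2/Z_k,\qquad \kappa=\min\{2+\nu,\ k/\epsilon\}.
\]
There is a deterministic algorithm that, given $A,k,\epsilon$ and $s$, returns a unit vector $\hat x$ with $\|\hat x\|_0\le s$, in time polynomial in the input size and $1/\epsilon$. For an absolute constant $c$, if $s\ge\kappa^{c\log k/\sqrt\epsilon}$, then $\hat x^TA\hat x\ge(1-\epsilon)Z_k$.
\end{theorem}

Thus sparsity $(k/\epsilon)^{O(\log k/\sqrt\epsilon)}$ suffices for every PSD matrix, in place of the $k^{O(\log k/\epsilon)}$ of~\cite{IP26}. When $\nu=O(1)$ the sparsity is $k^{O(1/\sqrt\epsilon)}$, which is polynomial rather than quasi-polynomial in $k$. For example, every diagonally dominant PSD matrix has $\nu\le1$.

Our last result returns to the setting of~\cite{FKKD15}, where a solution of eqn.~\eqref{eq:l1} is supplied. Let $H_s(y)$ keep the $s$ entries of $y$ of largest magnitude and set the others to zero.

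\begin{theorem}\label{thm:round}
Let $\tilde x$ denote an optimum of eqn.~\eqref{eq:l1}.
\begin{enumerate}
\item For every PSD $A\ne0$ and $s\ge1$, the vector $\hat x=H_s(A\tilde x)/\|H_s(A\tilde x)\|_2$ satisfies $\hat x^TA\hat x\ge\tilde Z_k/(1+k/s)$.
\item For all $s\ge k\ge4$ there is a PSD matrix with nonnegative entries and row norms at most one, for which every $s$-sparse unit vector $x$ supported in $\supp\tilde x\cup\supp A\tilde x$ has $x^TAx\le(1-k/(32s))Z_k$.
\end{enumerate}
\end{theorem}

With $s=\lceil4k/\epsilon\rceil$, the vector $\sqrt{1+k/s}\,\hat x$ has norm at most $1+\epsilon/8$ and value at least $Z_k$. It therefore satisfies eqn.~\eqref{eq:fkkd} deterministically, for every PSD matrix, with $\lceil4k/\epsilon\rceil$ non-zeros instead of $200k/\epsilon^2$. The second part shows that the order $k/\epsilon$ is optimal for such roundings, so they cannot yield Theorem~\ref{thm:main}.

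We do not obtain polynomial sparsity in polynomial time for arbitrary sign patterns; see Section~\ref{sec:open}. The results are theoretical, and we report no experiments.

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Preliminaries}

In this section $A$ is symmetric with nonnegative entries, and $B=\mu I-A$ with $\mu>0$. Inequalities between vectors are entrywise. Subsets of definite sets are definite. For a definite set $U$, let $G_U$ be $B_U^{-1}$ padded with zeros. Solving eqn.~\eqref{eq:energy} gives
\begin{equation}\label{eq:formulas}
h_v^U=e_v+G_{U\setminus v}Ae_v,\qquad E_v(U)=B_{vv}-e_v^TAG_{U\setminus v}Ae_v .
\end{equation}
On the coordinates in $U$, the vector $Bh_v^U$ equals $E_v(U)e_v$. The energy is a Schur complement, so $U$ is definite if and only if $E_v(U)>0$. In that case $(G_U)_{vv}=1/E_v(U)$.

The first lemma is a standard consequence of expanding the inverse in walks; see~\cite{FG13} for related supermodularity results.

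\begin{lemma}\label{lem:mono}
Let $Y\subseteq Y'$ be definite and let $v\in Y$. Then $0\le h_v^Y\le h_v^{Y'}$ and $E_v(Y')\le E_v(Y)$. Moreover, for every $u\in Y\setminus v$,
\[
E_v(Y'\setminus u)-E_v(Y')\ \ge\ E_v(Y\setminus u)-E_v(Y).
\]
\end{lemma}

\begin{proof}
For a non-empty definite set $U$, the spectral radius of $A_U$ is $\lambda(U)<\mu$ by the Perron--Frobenius theorem. Hence $B_U^{-1}=\sum_{t\ge0}\mu^{-t-1}A_U^t$. So the entries of $G_U$ are nonnegative and nondecreasing in $U$, and the first two claims follow from eqn.~\eqref{eq:formulas}. The same expansion gives
\[
B_{vv}-E_v(Y)=\sum_{t\ge1}\mu^{-t}\sum_{w_1,\dots,w_t\in Y\setminus v}A_{vw_1}A_{w_1w_2}\cdots A_{w_tv}.
\]
The difference $E_v(Y\setminus u)-E_v(Y)$ is the sum of the terms in which some $w_i$ equals $u$. Passing to $Y'$ only adds nonnegative terms to this sum.
\end{proof}

The next identity relates the energies at two different coordinates.

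\begin{lemma}\label{lem:two}
Let $Y$ be definite, let $u,v\in Y$ be distinct, and put $b=(Ah_v^{Y\setminus u})_u$. Then
\[
b^2E_v(Y)=\bigl(E_v(Y\setminus u)-E_v(Y)\bigr)\,E_v(Y\setminus u)\,E_u(Y).
\]
\end{lemma}

\begin{proof}
Take the Schur complement of $B_Y$ onto the coordinates $(v,u)$. Its off-diagonal entry is $-A_{uv}-e_u^TAG_{Y\setminus\{u,v\}}Ae_v=-b$. Call its diagonal entries $a$ and $d$; both are positive. Then
\[
E_v(Y\setminus u)=a,\qquad E_v(Y)=a-b^2/d,\qquad E_u(Y)=d-b^2/a .
\]
Both sides of the claimed identity equal $b^2(ad-b^2)/d$.
\end{proof}

\subsection{A bound for the pruned sets}

The following proof combines two known tools. One is the ground-state representation (Doob transform) of a quadratic form. The other is the soft thresholding used in small-set expansion to pass from a small $\ell_1$ norm to a small support~\cite{ABS15}.

\begin{lemma}\label{lem:prune}
The output $T$ of Algorithm~\ref{alg:prune} satisfies $v\in T\subseteq U$ and $|T|\le2k-1$. Moreover, $E_v(T)\le4E_v(P)$ for every $P$ with $v\in P\subseteq U$ and $|P|\le k$.
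\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mono}, $0\le h_v^P\le h$. Since $h_v^P$ has at most $k$ non-zero entries, it is feasible for the program in Algorithm~\ref{alg:prune}. The optimum $y$ therefore satisfies $y^TBy\le E_v(P)$. Put $f_u=y_u/h_u$ for $u\in V$. Then $f\ge0$, $f_v=1$, and $\sum_uf_u\le k$. Hence $T=\{u:f_u>1/2\}$ contains $v$ and has fewer than $2k$ elements.

For $g\in\R^V$, let $g\circ h$ be the entrywise product, padded with zeros. Using $2g_ug_w=g_u^2+g_w^2-(g_u-g_w)^2$, we get
\begin{align*}
(g\circ h)^TB(g\circ h)
&=\sum_{u\in V}g_u^2h_u(Bh)_u+\sum_{\{u,w\}\subseteq V}A_{uw}h_uh_w(g_u-g_w)^2\\
&=E_v(U)\,g_v^2+\sum_{\{u,w\}\subseteq V}A_{uw}h_uh_w(g_u-g_w)^2 .
\end{align*}
All coefficients in the last line are nonnegative. Now take $g_u=\max\{2f_u-1,0\}$. Then $g_v=f_v=1$, the support of $g$ is $T$, and $|g_u-g_w|\le2|f_u-f_w|$. Applying the identity to both $g$ and $f$ gives
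\[
E_v(T)\le(g\circ h)^TB(g\circ h)\le4\,y^TBy\le4E_v(P).\qedhere
\]
\end{proof}

Every set examined by Algorithm~\ref{alg:search} consequently has size at most
\begin{equation}\label{eq:size}
1+R(2k-1)\le128k^3 .
\end{equation}

\subsection{A bound for the greedy steps}

Fix a round $j$ and a coordinate $v$, and suppose that the innermost loop of Algorithm~\ref{alg:search} ends without a witness. Then $U_0\subseteq\dots\subseteq U_R$ are definite, and so is $U_t\cup T(u)$ for all $t<R$ and $u\in[n]$. Recall that $u\in T(u)$.

The next lemma says that a coordinate strongly coupled to the current set must be added soon. The reason is that, while it stays outside, every greedy step lowers the energy by a fixed amount.

\begin{lemma}\label{lem:capture}
Let $v\in P\subseteq U_t$ and $u\notin U_t$, and put $\ell_u=(Ah_v^P)_u$. Let $N$ be a positive integer with $t+N<R$ and
\[
N\ell_u^2\ \ge\ E_v(P)\,E_u(T(u)).
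\]
Then $u\in U_{t+N}$.
\end{lemma}

\begin{proof}
Put $Y=U_t\cup T(u)$ and $\delta=E_v(Y\setminus u)-E_v(Y)\ge0$. We have $P\subseteq Y\setminus u$ and $T(u)\subseteq Y$, so Lemma~\ref{lem:mono} gives
\[
0\le\ell_u\le(Ah_v^{Y\setminus u})_u,\qquad E_v(Y\setminus u)\le E_v(P),\qquad E_u(Y)\le E_u(T(u)).
\]
All of these energies are positive. By Lemma~\ref{lem:two},
\[
\ell_u^2E_v(Y)\le\delta\,E_v(P)\,E_u(T(u))\le\delta N\ell_u^2 .
\]
The hypothesis forces $\ell_u\ne0$. Since $Y$ is a candidate for $U_{t+1}$, we obtain $E_v(U_{t+1})\le E_v(Y)\le N\delta$.

Suppose that $u\notin U_{t+N}$. For $\tau=t+1,\dots,t+N$, the candidate $Y_\tau=U_\tau\cup T(u)$ is definite, contains $Y$, and satisfies $U_\tau\subseteq Y_\tau\setminus u$. The greedy choice and Lemma~\ref{lem:mono} give
\[
E_v(U_{\tau+1})\le E_v(Y_\tau)\le E_v(Y_\tau\setminus u)-\delta\le E_v(U_\tau)-\delta .
\]
Summing over these $N$ steps yields $E_v(U_{t+N+1})\le0$. This is impossible, because $U_{t+N+1}$ is definite.
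\end{proof}

We will prove by induction that the groups have the following property at the end of round $j$.
\begin{quote}
$(\mathcal P_j)$\quad Every set $Q$ with $|Q|\le j$ is definite, and $E_u(T(u))\le8E_u(Q)$ for every such $Q$ and every $u\in Q$.
\end{quote}
To apply Lemma~\ref{lem:prune}, it is not enough that $U_R$ has low energy. We need a \emph{small subset} of $U_R$ with low energy, and the next lemma provides one.

\begin{lemma}\label{lem:grow}
Suppose that the groups used in round $j$ satisfy $(\mathcal P_{j-1})$. Then every set $Q$ with $v\in Q$ and $|Q|\le j$ satisfies
\[
E_v(Q\cap U_R)\le2E_v(Q).
\]
In particular, $Q$ is definite.
\end{lemma}

\begin{proof}
The set $Q\setminus v$ is definite by $(\mathcal P_{j-1})$. So $E_v(Q)$ is defined, although we do not yet know that it is positive. Put $P_t=Q\cap U_t$, and suppose for a contradiction that $E_v(P_R)>2E_v(Q)$. Since $E_v(P_t)\ge E_v(P_R)$,
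\begin{equation}\label{eq:gap}
E_v(P_t)-E_v(Q)>E_v(P_t)/2>0\qquad\text{for all }t\le R.
\end{equation}

Consider any time $t$ such that
\begin{equation}\label{eq:time}
t\le64k\,(|P_t|-1).
\end{equation}
The time $t=0$ qualifies. We will find another such time at which $|P_t|$ is strictly larger. As $|P_t|\le k$, this cannot continue indefinitely, and we get the contradiction.

Write $P=P_t$, $h=h_v^P$, and $G=G_{Q\setminus v}$. Let $\ell_u=(Ah)_u\ge0$ for $u\in Q\setminus P$, and let $\ell_u=0$ otherwise. On $Q\setminus v$ the vector $Bh$ equals $-\ell$. Minimizing over $z$ supported in $Q\setminus v$,
\[
E_v(Q)=\min_z\,(h+z)^TB(h+z)=\min_z\,\bigl(E_v(P)-2\ell^Tz+z^TBz\bigr)=E_v(P)-\ell^TG\ell .
\]
The matrix $G$ is PSD, so $G_{uw}\le\sqrt{G_{uu}G_{ww}}$. By $(\mathcal P_{j-1})$, we also have $G_{uu}=1/E_u(Q\setminus v)\le8/E_u(T(u))$ for $u\in Q\setminus v$. Define
\[
\sigma_u=\frac{\ell_u}{\sqrt{E_v(P)\,E_u(T(u))}},\qquad u\in Q\setminus P .
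\]
Then eqn.~\eqref{eq:gap} gives
\[
\frac{E_v(P)}2<\ell^TG\ell\le\Bigl(\sum_{u\in Q\setminus P}\ell_u\sqrt{G_{uu}}\Bigr)^2\le8E_v(P)\Bigl(\sum_{u\in Q\setminus P}\sigma_u\Bigr)^2,
\]
and so $\sum_u\sigma_u>1/4$.

There are at most $k$ terms in this sum, and $\sum_{r=1}^k1/(8\sqrt{rk})\le1/4$. Hence, for some $1\le r\le|Q\setminus P|$, the $r$ largest terms are all at least $1/(8\sqrt{rk})$. Put $N=64rk$. Each of these $r$ coordinates lies outside $U_t$ and has $N\sigma_u^2\ge1$. By eqn.~\eqref{eq:time},
\[
t+N\le64k\,(|P|+r-1)\le64k(k-1)<R .
\]
Lemma~\ref{lem:capture} applies to each of the $r$ coordinates, so all of them lie in $U_{t+N}$. Thus $|P_{t+N}|\ge|P|+r$, and the time $t+N$ again satisfies eqn.~\eqref{eq:time}, as required.

Finally, $Q\cap U_R$ is definite. The inequality just proved therefore gives $E_v(Q)>0$, so $Q$ is definite.
\end{proof}

\subsection{Proving eqn.~(\ref{eq:main})}

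\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg:search} runs in polynomial time. It either returns a set $U$ with $|U|\le128k^3$ and $\lambda(U)\ge\mu$, or correctly reports that $Z_k<\mu$.
\end{lemma}

\begin{proof}
A returned set is a witness, and eqn.~\eqref{eq:size} bounds its size. Suppose that no set is returned. The initial groups satisfy $(\mathcal P_1)$. Assume that $(\mathcal P_{j-1})$ holds at the start of round $j$, and let $v\in Q$ with $|Q|\le j$. By Lemma~\ref{lem:grow}, $Q$ is definite. By Lemma~\ref{lem:prune} with $P=Q\cap U_R$, followed by Lemma~\ref{lem:grow},
\[
E_v(T'(v))\le4E_v(Q\cap U_R)\le8E_v(Q).
\]
So $(\mathcal P_j)$ holds after the round. By $(\mathcal P_k)$, every set of size at most $k$ is definite, which means that $Z_k<\mu$.

The algorithm performs $O(k^3n^2)$ definiteness tests and linear solves on principal submatrices of $B$. It also solves at most $kn$ convex quadratic programs with linear constraints and rational data of polynomial size. Such programs can be solved exactly in polynomial time~\cite{KTK80}. Only index sets pass from one step to the next, so bit lengths do not accumulate.
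\end{proof}

We can now complete the proof of Theorem~\ref{thm:main}. Scale $A$ to have integer entries, and put $M=1+\sum_{i,j}A_{ij}>\|A\|_2$. We maintain numbers $\alpha<\beta$ and a set $U$ with
\[
|U|\le128k^3,\qquad\lambda(U)\ge\alpha,\qquad Z_k<\beta .
\]
Start from $\alpha=0$, $\beta=M$, and any singleton. Run Algorithm~\ref{alg:search} with $\mu=(\alpha+\beta)/2$. If it returns a witness, store that set as $U$ and put $\alpha=\mu$. Otherwise put $\beta=\mu$. After polynomially many calls,
\[
Z_k-\lambda(U)<\beta-\alpha<(2M)^{-n^2}.
\]

Let $S$ be a set with $|S|\le k$ and $\lambda(S)=Z_k$. Then $Z_k-\lambda(U)$ is an eigenvalue of the symmetric integer matrix $A_S\otimes I-I\otimes A_U$, which has order at most $n^2$ and norm at most $2M$. The product of its non-zero eigenvalues is, up to sign, a non-zero coefficient of its characteristic polynomial, and so has modulus at least one. Every non-zero eigenvalue therefore has modulus at least $(2M)^{-n^2}$. It follows that $Z_k-\lambda(U)\le0$, which is eqn.~\eqref{eq:main}.\qed

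\section{Proof of Theorem~\ref{thm:signed}}

\subsection{Preliminaries}

The algorithm uses the graph of large entries, as in~\cite{IP26}, and truncated walks, as in~\cite{ST13,And10}. The analysis uses Chebyshev polynomials in the manner familiar from the Lanczos method~\cite{KW92}; see~\cite{HMWW26} for the link between Krylov spaces and submatrix selection for sparse matrices. Our walks use the \emph{absolute values} of the entries. Coordinates outside the optimal support then cannot cancel the contribution of those inside it.

Put
\[
L=\lceil\ln(6k)/\sqrt\epsilon\,\rceil,\qquad q=\lceil4k/\epsilon\rceil,\qquad d=\lfloor(s-1)/L\rfloor .
\]
Let $N(i)$ index the $\min\{q^2,n\}$ entries of largest magnitude in row $i$ of $A$. Let $A'$ be the symmetric matrix that keeps $A_{ij}$ when $j\in N(i)$ and $i\in N(j)$, and is zero elsewhere. For a nonnegative matrix $W$ and $i\in[n]$, define
\[
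w_0=e_i,\qquad w_{t+1}=H_d(Ww_t),\qquad U_i(W)=\bigcup_{t=0}^L\supp w_t .
\]
Then $|U_i(W)|\le s$. The candidate supports are $U_i(|A|)$ and $U_i(|A'|)$ for $i\in[n]$, where absolute values are entrywise. If $s>q^2$, the sets $\{i\}\cup N(i)$ are candidates too. On each candidate $U$ the algorithm computes a unit vector of value at least $(1-\epsilon/4)\lambda(U)$, and it returns the best one. The running time is polynomial in the input size and $1/\epsilon$.

\subsection{A bound for the truncated walks}

\begin{lemma}\label{lem:walk}
Let $F$ be symmetric, $W=|F|$, and $U_i=U_i(W)$. Let $|S|\le k$ and $\mu>0$. Suppose that the eigenvalues of $F_S$ lie in $[-\mu,3\mu]$ and that the largest is at least $(1+\epsilon/4)\mu$. Let $\Lambda\ge\mu$ be an upper bound on $\|W_S\|_2$ and on $\|W_{U_i}\|_2$ for all $i\in S$. If
\[
d>16kL^2(3\Lambda/\mu)^{4L},
\]
then $F_{S\cap U_i}$ has an eigenvalue larger than $\mu$ for some $i\in S$.
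\end{lemma}

\begin{proof}
Define polynomials by $p_0=1$, $p_1=2z+1$, and $p_{t+1}=2zp_t-p_{t-1}$. The absolute values of the coefficients of $p_L$ sum to at most $3^L$, and $p_L(\cos\phi)=\sin((L+\frac12)\phi)/\sin(\phi/2)$. Hence
\[
(z-1)p_L(z)^2=C(z)-1,
\]
where $C$ is the Chebyshev polynomial of the first kind of degree $2L+1$. It is at least $-1$ on $[-1,\infty)$ and increasing on $[1,\infty)$. Also,
\[
C(1+\epsilon/4)\ge\tfrac12\bigl(1+\sqrt{\epsilon/2}\bigr)^{2L}\ge\tfrac12e^{L\sqrt\epsilon}\ge3k .
\]
Put $D=F_S/\mu-I$, so that $\|D\|_2\le2$. For $i\in S$, put $y_i=p_L(F_S/\mu)e_i\in\R^S$. Then
\[
\sum_{i\in S}y_i^TDy_i=\operatorname{tr}C(F_S/\mu)-|S|\ge3k-2|S|\ge|S| .
\]
Fix $i\in S$ for which $y=y_i$ satisfies $y^TDy\ge1$.

We next show that $y$ is concentrated on $U_i$. The walk started at $i$ stays in $U_i$, so $\|w_t\|_2\le\Lambda^t$ for $t\le L$. Each entry discarded in forming $w_{t+1}$ is therefore at most $\Lambda^{t+1}/\sqrt d$. Let $r_t\in\R^S$ be the entrywise positive part of $W_S^te_i-w_t|_S$. Since $W$ and $w_t$ are nonnegative,
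\[
W_S^{t+1}e_i\le(Ww_t)|_S+W_Sr_t\le w_{t+1}|_S+\frac{\Lambda^{t+1}}{\sqrt d}\mathbf 1+W_Sr_t .
\]
Thus $\|r_{t+1}\|_2\le\Lambda\|r_t\|_2+\Lambda^{t+1}\sqrt{k/d}$. As $r_0=0$, we get $\|r_t\|_2\le t\Lambda^t\sqrt{k/d}$.

We have $|F_S^te_i|\le W_S^te_i$, and the right-hand side equals $r_t$ on $S\setminus U_i$. Let $y'$ be $y$ with the entries outside $U_i$ set to zero, and put $K=(3\Lambda/\mu)^L$. Expanding $p_L$ in monomials gives
\[
\|y'\|_2\le\|y\|_2\le K,\qquad\|y-y'\|_2\le KL\sqrt{k/d}.
\]
Therefore
\[
y'^TDy'=y^TDy-(y-y')^TD(y+y')\ge1-4K^2L\sqrt{k/d}>0 .
\]
Since $y'$ is supported in $S\cap U_i$, the lemma follows.
\end{proof}

\subsection{Completing the proof}

Let $S$ satisfy $|S|\le k$ and $\lambda(S)=Z_k$, and put $\mu=(1-\epsilon/2)Z_k\ge Z_k/2$. It suffices to find a candidate with $\lambda(U)\ge(1-3\epsilon/4)Z_k$. We may assume that every candidate has $\|A_U\|_2=\lambda(U)\le Z_k$, since otherwise we are done. Because $\kappa\ge2$ and $k\le e^L$, a large enough absolute constant $c$ ensures that
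\begin{equation}\label{eq:d}
d>16kL^2(30\kappa)^{4L}.
\end{equation}

Suppose first that $\kappa=2+\nu$, and take $F=A$. The eigenvalues of $A_S$ lie in $[0,2\mu]$, and the largest is $Z_k\ge(1+\epsilon/4)\mu$. Since $|A|=A+2A^-$, we may take $\Lambda=(1+2\nu)Z_k\le10\kappa\mu$. By eqn.~\eqref{eq:d}, Lemma~\ref{lem:walk} gives a candidate with $\lambda(U_i)>\mu$.

Suppose now that $\kappa=k/\epsilon$, and take $F=A'$. Here $q\le5\kappa$, so $s>q^2$ and the sets $\{i\}\cup N(i)$ are candidates. Row $i$ of $A$, restricted to $N(i)$, therefore has Euclidean norm at most $Z_k$. This has two consequences. First, every row of $|A'|$ has sum at most $qZ_k$, so we may take $\Lambda=qZ_k\le10\kappa\mu$. Second, every entry of $A-A'$ has magnitude at most $Z_k/q$, so
\[
\|A_S-A'_S\|_2\le kZ_k/q\le\epsilon Z_k/4 .
\]
The eigenvalues of $A'_S$ thus lie in $[-Z_k/4,5Z_k/4]\subseteq[-\mu,3\mu]$, and the largest is at least $(1-\epsilon/4)Z_k\ge(1+\epsilon/4)\mu$. Lemma~\ref{lem:walk} gives $i\in S$ with
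\[
\lambda(U_i)\ge\lambda(S\cap U_i)\ge\mu-\epsilon Z_k/4=(1-3\epsilon/4)Z_k .
\]
This proves Theorem~\ref{thm:signed}.\qed

\section{Proof of Theorem~\ref{thm:round}}

\subsection{The rounding guarantee}

The rounding is one step of the truncated power method~\cite{YZ13}. The first inequality below extends the case $s=k$, which is the dual form of the comparison in~\cite{AFS12}. The final Cauchy--Schwarz step also appears in~\cite[Lemma~2.1]{IP26}.

Put $y=A\tilde x$, and let $\theta$ be the $s$-th largest of the numbers $|y_i|$, with $\theta=0$ if $s>n$. Let $a$ be the Euclidean norm of the vector with entries $\max\{|y_i|-\theta,0\}$. Then $\|H_s(y)\|_2^2\ge a^2+s\theta^2$. Using $\|\tilde x\|_2\le1$ and $\|\tilde x\|_1\le\sqrt k$,
\[
\tilde Z_k=\tilde x^Ty\le a+\theta\sqrt k\le\sqrt{1+k/s}\,\sqrt{a^2+s\theta^2}\le\sqrt{1+k/s}\,\|H_s(y)\|_2 .
\]
Since $\tilde Z_k>0$, the vector $\hat x$ is well defined. As $A$ is PSD,
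\[
\|H_s(y)\|_2^2=(\hat x^TA\tilde x)^2\le(\hat x^TA\hat x)\,\tilde Z_k .
\]
Combining the two displays proves the first part.

\subsection{A matching example}

Put $b=(\sqrt k-1)^2/(2s)$, so that $k/(8s)\le b\le1/2$. Let $w\in\R^{2s+1}$ have first entry $\sqrt{1-b}$ and all other entries $\sqrt{b/(2s)}$. Then $\|w\|_2=1$ and $\|w\|_1\le1+\sqrt{2sb}=\sqrt k$. Let $u\in\R^k$ have all entries $1/\sqrt k$, and take the block-diagonal matrix
\[
A=ww^T\oplus(1-b/4)\,uu^T .
\]
It is PSD and nonnegative, and its rows have norm at most $\|A\|_2=1$. Its top eigenvalue is simple, and the eigenvector $(w,0)$ is feasible for eqn.~\eqref{eq:l1}. So $\tilde x=\pm(w,0)$, and both $\tilde x$ and $A\tilde x$ are supported in the first block.

The second block gives $Z_k\ge1-b/4$. An $s$-sparse unit vector in the first block misses at least $s$ coordinates, each with $w_i^2\ge b/(2s)$. Its value is therefore at most
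\[
1-b/2\le(1-b/4)^2\le\Bigl(1-\frac k{32s}\Bigr)Z_k .
\]
This proves the second part.\qed

\section{Open problems}\label{sec:open}

The main question left open is whether relative error $\epsilon$ can be achieved in polynomial time with $\mathrm{poly}(k/\epsilon)$ non-zeros for every PSD matrix. Our proof of Theorem~\ref{thm:main} does not extend, because Lemma~\ref{lem:mono} fails when walks can cancel.

A lossless result for arbitrary signs would have a further consequence. Given an integer linear system $Yx=b$, consider the quadratic form $\|tb-Yx\|_2^2+\delta\|x\|_2^2-\delta't^2$ in $(t,x)$, with $0<\delta\ll\delta'\ll1$. It fails to be positive definite exactly on the coordinate sets that contain $t$ and the support of a solution. Such a result would thus find a $\mathrm{poly}(k)$-sparse solution of any linear system that has a $k$-sparse one, and we know of no efficient algorithm for that task.

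Finally, we have no reason to believe that the exponent $3$ in Theorem~\ref{thm:main} is optimal.

\end{document}
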